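# The Tail Cost of Two-Level Feedback in Online Rate Selection

Claude

*Autonomous unpublished manuscript*

***Abstract*—In wireless panoramic scene delivery, a frame is seen only if both the viewport prediction and the transmission succeed. Observing the two outcomes separately is known to reduce the expected regret of rate selection. We ask what it does to the probability of a bad session, in which the regret is linear in the horizon. We prove that, on every instance, every algorithm that is asymptotically optimal for two-level feedback has bad sessions polynomially more often than the classical KL-UCB algorithm, which sees only the product of the outcomes. We then find the exact smallest regret constant attainable without this loss, and attain it by adding a failure counter to KL-UCB. Both results hold for any number of levels. Finally, we show that the phenomenon characterizes the product reward among all monotone Boolean rewards.**

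## I. Introduction

An access point that streams a panoramic scene must decide how much of it to send. A larger portion is more likely to cover the user's viewport and less likely to get through the channel. Gupta, Chen, Li and Srikant [1] modeled this choice as a multi-armed bandit whose reward is the product of two independent, separately observed bits. They identified the optimal regret constant for this *two-level feedback* and proved that it never exceeds the constant for reward-only feedback. Thompson sampling [2] and richer viewport feedback [3] have also been studied, again in terms of expected regret.

A user, however, experiences one session. If the best rate performs poorly in its first trials, an algorithm may neglect it for most of that session. It is therefore natural to ask whether the second feedback bit also makes such sessions rarer. For algorithms that extract the full gain in expectation, we show that it always makes them more frequent.

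Polynomial regret tails of UCB policies were studied in [4]. The closest work is that of Fan and Glynn [5]. They bounded the tail of any asymptotically optimal algorithm from below in terms of an infimum of divergence ratios, and showed that KL-UCB matches this bound in one-parameter exponential families. They also showed that extra exploration trades expected regret for a lighter tail. Panda and Agrawal [6] matched the bound for the class of all distributions on a given finite support.

We adapt their arguments to obtain the variational formula in Proposition 1. That formula does not say which of two feedback models has the heavier tail, since more feedback increases both its numerator and its denominator. To our knowledge, this comparison has not been made. Our contributions are the following.

1) We prove that optimal use of two-level feedback strictly lowers the tail exponent on every instance. The exponent can fall to the order of its square root, or of its $m$-th root with $m$ levels (Theorem 1).

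2) We determine the optimal regret constant among algorithms whose tail exponent is never worse than that of reward-only KL-UCB. An explicit index attains this constant, which is always strictly better than the reward-only constant (Theorem 2).

3) We prove that the product is the only monotone Boolean reward for which observing the levels always lowers the exponent. For the OR reward the exponent is unchanged, and for every other reward it increases on some instance (Theorem 3).

## II. Problem Formulation

There are $K\ge2$ rates and $m\ge2$ levels. Selecting rate $i$ produces a vector in $\{0,1\}^m$, independently of the past. Its law $P_i$ has independent coordinates with unknown mean vector $p_i\in(0,1)^m$. The reward is a known function $\phi:\{0,1\}^m\to\{0,1\}$ of this vector, nondecreasing and dependent on every coordinate. Let $h(p)$ be the expected reward under the mean vector $p$.

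Our main object is the *product reward*, for which $h(p)=\prod_jp_j$. With $m=2$ and $p_i=(\alpha_i,\beta_i)$, the prediction and transmission probabilities, this is the model of [1]. As in the analysis there, no relation between different rates is assumed.

An *instance* is a tuple $(p_1,\dots,p_K)$ with distinct means $\mu_i=h(p_i)$. For the analysis we label the rates so that $\mu_1>\dots>\mu_K$, and put $\Delta_k=\mu_1-\mu_k$. If rate $k$ is selected $T_k(n)$ times in $n$ slots, the regret of the session is
$$\mathcal R(n)=\sum_{k\ne1}\Delta_kT_k(n).$$

Let $d$ be the Bernoulli Kullback–Leibler divergence, and write
$$d^+(z,\mu)=d(z,\mu)\mathbb 1\{z<\mu\},\qquad L(\mu)=-\log(1-\mu).$$
For $q,x\in[0,1]^m$ and $\mu\in[0,1)$, define
$$D(q,x)=\sum_jd(q_j,x_j),\qquad I(q,\mu)=\min_{x:\,h(x)\ge\mu}D(q,x).$$

If an algorithm has expected regret $o(n^\delta)$ for every $\delta>0$ on every instance, then $\liminf_n\mathbb E T_k(n)/\log n\ge1/I(p_k,\mu_1)$ for $k\neq1$ [7], [8]. We call an algorithm *efficient* if
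$$\lim_{n\to\infty}\frac{\mathbb E T_k(n)}{\log n}=\frac1{I(p_k,\mu_1)}\qquad\text{for every instance and every }k\ne1.$$
This is the asymptotic optimality of [1].

An algorithm has *tail exponent at least $g$* on an instance if, for every $c\in(0,\Delta_2)$,
$$\mathbb P(\mathcal R(n)>cn)\le n^{-g+o(1)}.$$
It has *tail exponent at most $g$* if the reverse inequality holds for every such $c$. A smaller exponent means a heavier tail.

For $p\in(0,1)^m$ and $0<\mu<h(p)$, let
$$\gamma(p,\mu)=\inf_{q:\,h(q)<\mu}\frac{D(q,p)}{I(q,\mu)}.\tag{1}$$
The two exponents to be compared are
$$\gamma^{(\mathrm I)}=\frac{L(\mu_1)}{L(\mu_2)},\qquad\gamma^{(\mathrm{II})}=\gamma(p_1,\mu_2).$$

## III. Algorithm Design

All three algorithms below try each rate once and then, in slot $t$, select a rate with the largest index. Let $f(t)=1+t\log^2t$. Before slot $t$, rate $i$ has been selected $T_i$ times, with average reward $\hat z_i$ and average outcome vector $\hat q_i$.

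> **Algorithm 1: KL-UCB with reward-only feedback [9].**
> $$U_i^{(\mathrm I)}(t)=\max\{\mu\in[0,1]:\ T_i\,d(\hat z_i,\mu)\le\log f(t)\}.$$

> **Algorithm 2: KL-UCB with multi-level feedback ([1], for the product of two levels).**
> $$U_i^{(\mathrm{II})}(t)=\max\{h(x):\ T_i\,D(\hat q_i,x)\le\log f(t)\}.$$

**Proposition 1.** *For every reward $\phi$ and every instance:*

1) *Algorithm 1 has $\mathbb E T_k(n)/\log n\to1/d(\mu_k,\mu_1)$ for $k\neq 1$, and tail exponent exactly $\gamma^{(\mathrm I)}$.*
2) *Every efficient algorithm has tail exponent at most $\gamma^{(\mathrm{II})}$. Algorithm 2 is efficient and attains this exponent.*
3) *Each of Algorithms 1 and 2 has $\mathbb E[\mathcal R(n)^r]=O(\log^rn)$ for every $r\ge1$ below its tail exponent.*

Part 1 is known [5], [9], and the first claim of part 2 is the bound of [5] applied to this model. Our first main result compares the two exponents.

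**Theorem 1.** *For the product reward, every instance satisfies*
$$\gamma^{(\mathrm{II})}<\gamma^{(\mathrm I)}.$$
*Moreover,*
$$\frac{L(\mu_1^{1/m})}{L(\mu_2^{1/m})}\ \le\ \gamma^{(\mathrm{II})}\ \le\ \frac{\frac1m\sum_jL(p_{1,j})}{L(\mu_2^{1/m})}.\tag{2}$$
*The two bounds coincide when the levels of the best rate have equal means.*

The proof considers an initial run in which the weakest level of the best rate fails every time, while the failure frequencies of its other levels rise in proportion. A run of this kind that is long enough to mislead an efficient algorithm is polynomially more likely than a run that misleads Algorithm 1.

**Remark 1.** For $\gamma^{(\mathrm{II})}<r<\gamma^{(\mathrm I)}$, every efficient algorithm has $\mathbb E[\mathcal R(n)^r]\ge n^{r-\gamma^{(\mathrm{II})}-o(1)}$, whereas Algorithm 1 has $O(\log^rn)$. This range of $r$ can be arbitrarily wide. If $p_1$ is fixed and $\mu_2\to0$, then (2) gives $\gamma^{(\mathrm{II})}=\Theta\big((\gamma^{(\mathrm I)})^{1/m}\big)$.

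An algorithm could avoid this loss by ignoring the extra feedback. We next ask how much of the gain it can keep. Call an algorithm *tail-safe* if its tail exponent is at least $\gamma^{(\mathrm I)}$ on every instance. Let
$$F(q)=\sum_j(1-q_j),$$
so that $N_i=T_iF(\hat q_i)$ counts all failures of rate $i$. With two levels, $N_i$ is the number of prediction failures plus the number of transmission failures.

> **Algorithm 3: KL-UCB with a failure counter.**
> $$U_i^{(\mathrm{III})}(t)=\max\left\{U_i^{(\mathrm{II})}(t),\ 1-f(t)^{-1/N_i}\right\},$$
> where the second term is $1$ if $N_i=0$.

**Theorem 2.** *For the product reward and $k\ne1$, let*
$$C_k=\frac1{\min\{I(p_k,\mu_1),\ F(p_k)L(\mu_1)\}}.$$
*The following hold on every instance.*

1) *Every tail-safe algorithm has $\liminf_n\mathbb E T_k(n)/\log n\ge C_k$.*
2) *Algorithm 3 is tail-safe and has $\mathbb E T_k(n)/\log n\to C_k$.*
3) *The improvement over Algorithm 1 is strict: $C_k<1/d(\mu_k,\mu_1)$.*

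Tail-safety imposes one constraint for each value above $\mu_1$ that the mean of rate $k$ might take. The closed form arises because only the two extreme constraints matter: a mean just above $\mu_1$, and a mean close to $1$.

**Remark 2.** Suppose $\mu_k\le\mu_1/2$. Chebyshev's integral inequality gives
$$d(\mu_k,\mu_1)=\int_0^{\mu_1}\Big(1-\frac{\mu_k}{u}\Big)_+\frac{du}{1-u}\ \ge\ \frac{1-\log2}{2}\,L(\mu_1).$$
Hence a tail-safe algorithm improves on Algorithm 1 by a factor less than $7m$ for such a rate. The gain of an efficient algorithm has no such bound: it is of order $1/\epsilon$ for $p_k=(\epsilon,\epsilon)$ and $p_1=(2\epsilon,2\epsilon)$. In particular, multiplying the exploration of Algorithm 2 by a fixed constant, a remedy studied in [5], cannot make it tail-safe.

The comparison of expected regrets in [1] follows from data processing and holds for any reward. Theorem 1 is specific to the product.

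**Theorem 3.** *If $\phi$ is the OR of the levels, then $\gamma^{(\mathrm{II})}=\gamma^{(\mathrm I)}$ on every instance. If $\phi$ is neither the product nor the OR, then $\gamma^{(\mathrm{II})}>\gamma^{(\mathrm I)}$ on some instance.*

All proofs are in Section V.

## IV. Performance Evaluation

The numbers here are evaluations of the asymptotic formulas, not simulation results. Take two rates and the two-level product reward, with $p_1=(0.3,0.3)$.

| $p_2$ | Quantity | Algorithm 1 | Algorithm 2 | Algorithm 3 |
|---|---|---|---|---|
| $(0.2,0.2)$ | $\lim\mathbb E T_2(n)/\log n$ | 52.9 | 19.4 | 19.4 |
| | tail exponent | 2.31 | 1.60 | $\ge2.31$ |
| $(0.05,0.05)$ | $\lim\mathbb E T_2(n)/\log n$ | 12.1 | 2.49 | 5.58 |
| | tail exponent | 37.68 | 6.95 | $\ge37.67$ |

In the first instance, the variance of the regret is $O(\log^2n)$ under Algorithm 1. Under every efficient algorithm it eventually exceeds $n^{0.4}$.

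The five-rate instance of [1, Fig. 3a] has best rate $(0.5,0.4)$ and $\mu_2=0.18$. There $\gamma^{(\mathrm I)}\approx1.124$, while (2) gives $1.073<\gamma^{(\mathrm{II})}<1.091$. Raising only the weaker level shows that $I(p_k,\mu_1)<0.12$ for each suboptimal rate, whereas $F(p_k)L(\mu_1)>0.2$. On that instance, Algorithm 3 therefore restores the reward-only exponent at no cost in the leading regret constant.

## V. Performance Analysis

### A. Regret tails of the index algorithms

**Lemma 1.**

1) *$I$ is finite and continuous on $[0,1]^m\times[0,1)$, and vanishes exactly when $h(q)\ge\mu$.*
2) *The infimum in (1) is attained, is continuous in $\mu$, and exceeds $1$.*

*Proof.* 1) Let $x$ attain $I(q,\mu)$. The polynomial $\epsilon\mapsto h(x+\epsilon(\mathbf 1-x))$ is nondecreasing on $[0,1]$, starts at or above $\mu$, and ends at $1>\mu$. It therefore exceeds $\mu$ for all $\epsilon>0$. So $x$ is a limit of interior points with $h>\mu$, and
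$$I(q,\mu)=\inf\{D(q,x):x\in(0,1)^m,\ h(x)>\mu\}.$$
This gives finiteness and upper semicontinuity. Lower semicontinuity follows from compactness and the joint lower semicontinuity of $D$. The zero set is immediate from the definition.

2) Fix $\mu'<h(p)$. For $0<\mu\le\mu'$, we have
$$1/\gamma(p,\mu)=\max_{h(q)\le\mu'}I(q,\mu)/D(q,p).$$
This is the maximum of a jointly continuous function over a fixed compact set, which gives attainment and continuity.

The partial derivatives of $h$ lie in $[0,1]$. Thus $h(p+s(q-p))\ge\mu$ for $s=(h(p)-\mu)/m$. Convexity of $D(q,\cdot)$ yields $I(q,\mu)\le(1-s)D(q,p)$, so $\gamma(p,\mu)>1$. ∎

For a law $Q$ on $\{0,1\}^m$ with mean vector $q$ and mean reward $z$, define
$$J^{(\mathrm I)}(Q,\mu)=d^+(z,\mu),\qquad J^{(\mathrm{II})}(Q,\mu)=I(q,\mu),$$
$$J^{(\mathrm{III})}(Q,\mu)=\min\{I(q,\mu),F(q)L(\mu)\}.$$
Let $\hat Q_{i,s}$ be the empirical law of the first $s$ outcomes of rate $i$. With the corresponding $J$, the index of each algorithm equals
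$$\sup\{\mu\in[0,1):T_iJ(\hat Q_{i,T_i},\mu)\le\log f(t)\}.$$
Each $J$ is continuous and nondecreasing in $\mu$. It satisfies $J(P_k,\mu)>0$ for $\mu>\mu_k$, and $J(\cdot,\mu)$ vanishes near $P_1$ for $\mu<\mu_1$.

**Lemma 2.** *Let $J$ be one of these functions. Suppose that a continuous $g:(0,\mu_1)\to(1,\infty)$ satisfies*
$$\mathrm{KL}(Q\|P_1)\ge g(\mu)J(Q,\mu)\qquad\text{for all }Q\text{ and }\mu\in(0,\mu_1).\tag{3}$$
*Then the corresponding algorithm has*
$$\limsup_n\frac{\mathbb E T_k(n)}{\log n}\le\frac1{J(P_k,\mu_1)}\quad(k\neq1),$$
*and $\mathbb E[\mathcal R(n)^r]=O(\log^rn)$ for $1\le r<g(\mu_2)$. Its tail exponent is at least $g(\mu_2)$.*

*Proof.* Fix $\mu\in(\mu_2,\mu_1)$.

*The best rate.* Let $W=\sup_{s\ge1}sJ(\hat Q_{1,s},\mu)$. By Pinsker's inequality, there is $\eta>0$ such that $\mathrm{KL}(Q\|P_1)\ge\eta$ whenever $J(Q,\mu)>0$. There are at most $(s+1)^{2^m}$ empirical laws of $s$ samples, and each such $Q$ has probability at most $e^{-s\mathrm{KL}(Q\|P_1)}$ [10]. For $0<r<g(\mu)$, (3) therefore gives
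$$\mathbb E e^{rW}\le1+\sum_{s\ge1}(s+1)^{2^m}e^{-(1-r/g(\mu))\eta s}<\infty.$$

*A suboptimal rate.* Fix $k\ne1$ and $0<b<J(P_k,\mu)$. Let $\sigma$ be the number of $s$ with $J(\hat Q_{k,s},\mu)\le b$. By continuity and Hoeffding's inequality, the probability of this event decays exponentially in $s$. Hence all moments of $\sigma$ are finite.

*Combining the two.* In a slot $t>K$ with $t\ge e^W$, we have $\log f(t)\ge\log t\ge W$, so rate 1 has index at least $\mu$. If rate $k$ is selected in such a slot $t\le n$ after $s$ earlier selections, then $sJ(\hat Q_{k,s},\mu)\le\log f(n)$. Each $s$ occurs at most once. Consequently,
$$T_k(n)\le1+e^W+\sigma+\frac{\log f(n)}b.\tag{4}$$

For the first claim, take expectations, divide by $\log n$, and let $n\to\infty$, $b\uparrow J(P_k,\mu)$ and $\mu\uparrow\mu_1$, in that order. For the second, choose $\mu$ with $g(\mu)>r$ and take $r$-th moments in (4). Markov's inequality gives the last claim. ∎

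We use two further facts. First, as a function of $u=L(\mu)$, the quantity $d^+(z,\mu)$ vanishes at $u=0$ and has nondecreasing derivative $(1-z/\mu)_+$. Therefore
$$d^+(z,\mu)/L(\mu)\ \text{ is nondecreasing in }\mu.\tag{5}$$

Second, suppose that instances $\nu$ and $\nu'$ differ only at rate $i$, whose parameter is $q$ in $\nu$ and $x$ in $\nu'$. For every event $A$ determined by the first $n$ selections, the change-of-measure inequality of [11] gives
$$\mathbb E_\nu[T_i(n)]\,D(q,x)\ \ge\ d\big(\mathbb P_\nu(A),\mathbb P_{\nu'}(A)\big)\ \ge\ \mathbb P_\nu(A)\log\frac1{\mathbb P_{\nu'}(A)}-\log2.\tag{6}$$
For an algorithm that uses only rewards, $D(q,x)$ may be replaced by $d(h(q),h(x))$.

*Proof of Proposition 1.* By data processing and (5), $J^{(\mathrm I)}$ satisfies (3) with $g(\mu)=L(\mu_1)/L(\mu)$. Since $P_1$ is a product law, subadditivity of entropy gives
$$\mathrm{KL}(Q\|P_1)\ge D(q,p_1).\tag{7}$$
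Thus $J^{(\mathrm{II})}$ satisfies (3) with $g(\mu)=\gamma(p_1,\mu)$. Lemmas 1 and 2, together with the lower bounds of [7], [8], now give everything except the upper bounds on the exponents.

Take an efficient algorithm and $q\in(0,1)^m$ with $h(q)<\mu_2$ and $h(q)\notin\{\mu_3,\dots,\mu_K\}$. Form $\nu$ by replacing $p_1$ with $q$. Rate 2 is best in $\nu$. Hence, for $c\in(0,\Delta_2)$, the event $A=\{\Delta_2T_2(n)>cn\}$ has $\mathbb P_\nu(A)\to1$. Also, $\mathbb E_\nu T_1(n)\sim\log n/I(q,\mu_2)$.

On the original instance, $A$ implies $\mathcal R(n)>cn$. By (6),
$$\log\frac1{\mathbb P(\mathcal R(n)>cn)}\le(1+o(1))\frac{D(q,p_1)}{I(q,\mu_2)}\log n.$$
The permitted $q$ are dense in $\{h<\mu_2\}$, so the exponent is at most $\gamma^{(\mathrm{II})}$.

For Algorithm 1, the same argument gives the ratio $d(h(q),\mu_1)/d(h(q),\mu_2)$. This tends to $\gamma^{(\mathrm I)}$ as $h(q)\to0$. ∎

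### B. The product reward

In this subsection $h(x)=\prod_jx_j$. Fix $q\ne\mathbf 1$ and let $a=\mathbf 1-q$. For $y\in(0,1)$, put
$$x(y)=\mathbf 1-ya,\qquad\mu(y)=\prod_j(1-ya_j),\qquad\lambda=\frac{1-y}y.$$
The map $y\mapsto\mu(y)$ is a decreasing bijection onto $(h(q),1)$. The next lemma is the Lagrange multiplier calculation behind the classical likelihood-ratio intervals for series systems and survival probabilities [12], [13].

**Lemma 3.** *At $\mu=\mu(y)$, we have $I(q,\mu)=D(q,x(y))$ and $\partial_\mu I(q,\mu)=\lambda/\mu$.*

*Proof.* The function $u\mapsto d(q_j,u)-\lambda\log u$ is minimized at $(q_j+\lambda)/(1+\lambda)=x_j(y)$. Summing over $j$ gives, for every $x$ with $h(x)>0$,
$$D(q,x)\ge D(q,x(y))+\lambda\log\frac{h(x)}{\mu}.$$
This proves the first claim. It also shows that $\lambda$ is a subgradient of $I$ with respect to $\log\mu$. Since $\lambda$ is continuous in $\mu$, it is the derivative. ∎

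The following three comparisons are the core of the argument. Part 2 should be contrasted with (5).

**Lemma 4.** *For $q\in[0,1]^m$, the following hold on $\mu\in(0,1)$.*

1) *$I(q,\mu)/L(\mu^{1/m})$ is nondecreasing.*
2) *If $\min_jq_j=0$ and $\max_jq_j<1$, then $I(q,\mu)/L(\mu)$ is strictly decreasing.*
3) *$I(q,\mu)/L(\mu)\to F(q)$ as $\mu\to1$, and for $\mu<\mu'<1$,*
$$\frac{I(q,\mu')}{L(\mu')}\ge\min\Big\{\frac{I(q,\mu)}{L(\mu)},\ F(q)\Big\}.$$

*Proof.* The case $q=\mathbf 1$ is trivial, so assume $q\neq\mathbf 1$.

1) By Lemma 3, for $\mu>h(q)$ the derivative of $I$ with respect to $L(\mu^{1/m})$ is
$$m\lambda(\mu^{-1/m}-1)=m\,(G(\lambda)-\lambda),$$
where $G$ is the geometric mean of the functions
$$u_j(\lambda)=\frac{\lambda(1+\lambda)}{q_j+\lambda}=\lambda+\frac{a_j\lambda}{q_j+\lambda}.$$
Since $u_j'\ge1$, the AM–GM inequality gives
$$G'=\frac Gm\sum_j\frac{u_j'}{u_j}\ge\frac Gm\sum_j\frac1{u_j}\ge1.$$
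The derivative of $I$ is thus nonnegative and nondecreasing for $\mu>h(q)$, and it is zero for $\mu<h(q)$. So $I$ is a convex function of $L(\mu^{1/m})$ that vanishes at $0$, and the claim follows.

2) For $\mu>h(q)$, the derivative of $I$ with respect to $L(\mu)$ is
$$\rho(y)=\frac{\lambda(1-\mu)}\mu=\frac{1-y}y\Big(\prod_j\frac1{1-ya_j}-1\Big).\tag{8}$$
Suppose that $q_1=0$. Then $h(q)=0$, so (8) covers all $\mu\in(0,1)$. Since $a_1=1$, it becomes
$$\rho(y)=1+\frac1y\Big(\prod_{j\ge2}\frac1{1-ya_j}-1\Big).$$
Every $a_j$ is positive and $m\ge2$, so this is a power series in $y$ with positive coefficients. It strictly increases in $y$, and hence strictly decreases in $\mu$. Thus $I$ is a strictly concave function of $L(\mu)$ that vanishes at $0$.

3) Write $\prod_j(1-ya_j)^{-1}=\sum_{l\ge0}b_ly^l$. Then $\rho(0+)=b_1=F(q)$, and l'Hôpital's rule gives the limit.

We claim that $(b_l)$ is unimodal, allowing a sequence that never decreases. It arises from $(1,0,0,\dots)$ by $m$ operations of the form $b'_l=a_jb'_{l-1}+b_l$. With $b_{-1}=b'_{-1}=0$, successive differences obey the same recursion, $\delta'_l=a_j\delta'_{l-1}+\delta_l$. Up to the mode of $b$, the differences $\delta'_l$ are nonnegative. After it, once they become nonpositive they remain so. Each operation therefore preserves unimodality.

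Now fix $0<c<F(q)$. By (8),
$$\rho(y)-c=(1-y)S(y),\qquad S(y)=\sum_{l\ge0}(b_{l+1}-c)y^l.$$
Since $b_1>c$, unimodality gives $M\in\{1,2,\dots,\infty\}$ such that the coefficients of $S$ are positive for $l<M$ and nonpositive for $l\ge M$. If $M=\infty$, then $S>0$. Otherwise $y^{-M}S(y)$ is strictly decreasing.

In both cases, as $\mu$ increases, $\rho-c$ can change sign only from negative to positive. Moreover, $I-cL$ starts at $0$ and decreases on $[0,h(q)]$. So $I-cL$ first decreases, on a possibly empty interval, and then increases. Once positive, it remains positive.

The claimed inequality is trivial if its right side is zero. Otherwise it follows by letting $c$ increase to that right side. ∎

*Proof of Theorem 1.* Let $y_1=\max_j(1-p_{1,j})\in(0,1)$ and
$$q=\mathbf 1-\frac{\mathbf 1-p_1}{y_1}.$$
Then $\min_jq_j=0$, $\max_jq_j<1$ and $x(y_1)=p_1$. Lemma 3 gives $D(q,p_1)=I(q,\mu_1)$. Since $h(q)=0<\mu_2$, part 2 of Lemma 4 yields
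$$\gamma^{(\mathrm{II})}\le\frac{I(q,\mu_1)}{I(q,\mu_2)}<\frac{L(\mu_1)}{L(\mu_2)}=\gamma^{(\mathrm I)}.$$

For every $q$ we have $D(q,p_1)\ge I(q,\mu_1)$, so part 1 of Lemma 4 gives the lower bound in (2). For the upper bound, take $q=\mathbf 0$ in (1). Lemma 3 gives $I(\mathbf 0,\mu_2)=mL(\mu_2^{1/m})$, and $D(\mathbf 0,p_1)=\sum_jL(p_{1,j})$. ∎

*Proof of Theorem 2.* 1) Fix an instance $\nu$, a rate $k\ne1$ and $\mu'\in(\mu_1,1)$. By Lemma 3, $I(p_k,\mu')=D(p_k,x)$ for some $x\in(0,1)^m$ with $h(x)=\mu'$. Form $\nu'$ by replacing $p_k$ with $x$. Its two largest means are $\mu'$ and $\mu_1$.

Let $A=\{T_1(n)>n/2\}$. Tail-safety on $\nu$ gives $\mathbb P_\nu(A)\to1$. On $\nu'$, the event $A$ forces regret above $(\mu'-\mu_1)n/2$, so tail-safety gives
$$\mathbb P_{\nu'}(A)\le n^{-L(\mu')/L(\mu_1)+o(1)}.$$
By (6),
$$\liminf_n\frac{\mathbb E_\nu T_k(n)}{\log n}\ge\frac{L(\mu')}{L(\mu_1)\,I(p_k,\mu')}.$$
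As $\mu'\downarrow\mu_1$, the right side tends to $1/I(p_k,\mu_1)$. As $\mu'\uparrow1$, it tends to $1/(F(p_k)L(\mu_1))$. The larger of these is $C_k$.

2) By (7) and part 3 of Lemma 4, for $0<\mu<\mu_1$,
$$\mathrm{KL}(Q\|P_1)\ge I(q,\mu_1)\ge\frac{L(\mu_1)}{L(\mu)}\,J^{(\mathrm{III})}(Q,\mu).$$
Lemma 2 shows that Algorithm 3 is tail-safe and that $\limsup_n\mathbb E T_k(n)/\log n\le C_k$. Part 1 supplies the matching lower bound.

3) Put $q=p_k$, and let $x$ be the minimizer for $I(q,\mu_1)$ from Lemma 3. By the chain rule, $D(q,x)-d(\mu_k,\mu_1)$ equals $1-\mu_k$ times the divergence between the two outcome laws conditioned on zero reward. These conditional laws differ. Indeed, the probabilities of $(1,0,\dots,0)$ and $\mathbf 0$ have ratio $q_1/(1-q_1)$ under one law and $x_1/(1-x_1)$ under the other, and $x_1>q_1$. Hence $I(p_k,\mu_1)>d(\mu_k,\mu_1)$.

Finally, the union bound gives $F(p_k)\ge1-\mu_k$, and the derivative used for (5) gives $d(\mu_k,\mu_1)<(1-\mu_k)L(\mu_1)$. ∎

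### C. Other monotone rewards

We first give a sufficient condition for the levels to lighten the tail. We then reduce Theorem 3 to three functions of three variables.

**Lemma 5.** *Let $p\in(0,1)^m$ and $\Lambda=L\circ h$. Put*
$$w_j=(1-p_j)\,\partial_j\Lambda(p),\qquad w_*=\max_jw_j,\qquad q_j^*=p_j(1-w_j/w_*).$$
*If $w_*D(q^*,p)<\Lambda(p)$, then $\gamma(p,\mu)>\Lambda(p)/L(\mu)$ for all $\mu<h(p)$ sufficiently close to $h(p)$.*

*Proof.* Suppose not. By Lemma 1 and compactness, there are $\mu^{(l)}\uparrow h(p)$ and $q^{(l)}\to q$ with $h(q^{(l)})<\mu^{(l)}$ and
$$I(q^{(l)},\mu^{(l)})\ge\Big(1-\frac{\delta_l}{\Lambda(p)}\Big)D(q^{(l)},p),\qquad\delta_l=\Lambda(p)-L(\mu^{(l)}).\tag{9}$$

We first show that $q\ne p$. Choose $s_l\in(0,1)$ with $h(p+s_l(q^{(l)}-p))=\mu^{(l)}$. Convexity bounds the left side of (9) by $(1-s_l)D(q^{(l)},p)$, so $s_l\le\delta_l/\Lambda(p)$. If $q=p$, smoothness of $\Lambda$ near $p$ would give $\delta_l=o(s_l)$, a contradiction.

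Next, take any $v\in\mathbb R^m$ with $\langle\nabla\Lambda(p),v\rangle<1$. For large $l$ we have $h(p-\delta_lv)\ge\mu^{(l)}$, so the left side of (9) is at most $D(q^{(l)},p-\delta_lv)$. The second derivatives of $D$ in its second argument are bounded near $p$, uniformly in its first argument. Expanding, dividing by $\delta_l$ and passing to the limit gives
$$\sum_j\frac{p_j-q_j}{p_j(1-p_j)}\,v_j\le\frac{D(q,p)}{\Lambda(p)}.$$

A linear form that is bounded above on a half-space is a nonnegative multiple of its outer normal. Hence $q_j=p_j(1-\tau w_j)$ for all $j$, where
$$0<\tau\le D(q,p)/\Lambda(p).$$
Since $q\ge0$, we have $\tau w_*\le1$, and $q=p+\tau w_*(q^*-p)$. Convexity now gives
$$D(q,p)\le\tau w_*D(q^*,p)<\tau\Lambda(p),$$
a contradiction. ∎

The condition holds at $p=(\frac12,\frac34,\frac34)$ for each of the following rewards.

| Reward | $w$ | $q^*$ | $w_*D(q^*,p)$ | $\Lambda(p)$ |
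|---|---|---|---|---|
| $\psi_1=x_1\wedge(x_2\vee x_3)$ | $(\frac{15}{17},\frac1{17},\frac1{17})$ | $(0,\frac7{10},\frac7{10})$ | $<0.624$ | $\log\frac{32}{17}>0.632$ |
| $\psi_2=x_1\vee(x_2\wedge x_3)$ | $(1,\frac37,\frac37)$ | $(0,\frac37,\frac37)$ | $<1.16$ | $\log\frac{32}7>1.51$ |
| $\psi_3=$ majority of three | $(\frac34,\frac12,\frac12)$ | $(0,\frac14,\frac14)$ | $\frac34\log6<1.35$ | $\log4>1.38$ |

A *restriction* of a Boolean function fixes some of its variables to constants. Call a function *simple* if it is constant, or is the conjunction $\wedge_A$ or disjunction $\vee_A$ of a nonempty set $A$ of variables.

**Lemma 6.** *Every monotone function that is not simple restricts to $\psi_1$, $\psi_2$ or $\psi_3$, up to renaming variables.*

*Proof.* Take a non-simple restriction with the fewest variables, and let $x$ be one of them. Write it as $\phi_0\vee(x\wedge\phi_1)$, where $\phi_0\le\phi_1$ are obtained by fixing $x$ to $0$ and $1$. By minimality, $\phi_0$ and $\phi_1$ are simple and distinct.

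- If $\phi_0=0$, the function must be $x\wedge(\vee_B)$ with $|B|\ge2$, which restricts to $\psi_1$. Dually, $\phi_1=1$ yields $\psi_2$.
- If $\phi_0=\wedge_A$ and $\phi_1=\wedge_B$, then $\emptyset\ne B\subsetneq A$. The function is $(\wedge_B)\wedge(x\vee(\wedge_{A\setminus B}))$, which restricts to $\psi_1$. Dually, two disjunctions yield $\psi_2$.
- Otherwise, $\phi_0\le\phi_1$ forces $\phi_0=\wedge_A$ and $\phi_1=\vee_B$ with $|A|,|B|\ge2$. If $A\ne B$, set a variable of $A\setminus B$ to $0$ or a variable of $B\setminus A$ to $1$. If $A=B$ and $|A|\ge3$, set a variable of $A$ to $0$. Each choice leads to the first case. If $A=B$ and $|A|=2$, the function is $\psi_3$. ∎

*Proof of Theorem 3.* For the OR reward, $L(h(x))=\sum_jL(x_j)=D(\mathbf 0,x)$. Taking $q=\mathbf 0$ in (1) gives $\gamma^{(\mathrm{II})}\le\gamma^{(\mathrm I)}$.

Conversely, define $x$ by $L(x_j)=L(p_{1,j})/\gamma^{(\mathrm I)}$, so that $h(x)=\mu_2$. For any $q$, the coordinatewise maximum of $q$ and $x$ is feasible for $I(q,\mu_2)$. By (5),
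$$I(q,\mu_2)\le\sum_jd^+(q_j,x_j)\le D(q,p_1)/\gamma^{(\mathrm I)}.$$
Hence the exponents are equal.

Now let $\phi$ be neither the product nor the OR. Since it depends on every variable, it is not simple. By Lemma 6, fixing all but three coordinates to a binary vector $e$ gives some $\psi\in\{\psi_1,\psi_2,\psi_3\}$. We use subscripts to indicate the reward. By Lemma 5 and the table, there are $\mu\in(0,h_\psi(p))$ and $g$ with
$$\gamma_\psi(p,\mu)>g>L(h_\psi(p))/L(\mu),\qquad p=(\tfrac12,\tfrac34,\tfrac34).$$

Choose $p^{(l)}\in(0,1)^m$ converging to $(p,e)$. We claim that $\gamma_\phi(p^{(l)},\mu)>g$ for large $l$. Otherwise, pass to a subsequence on which this fails and the minimizers in (1) converge to some $q$. Then $h_\phi(q)\le\mu$, and lower semicontinuity of $D$ together with Lemma 1 gives
$$D(q,(p,e))\le g\,I_\phi(q,\mu)<\infty.$$
Finiteness forces $q=(q',e)$, and $h_\psi(q')\le\mu$ forces $q'\ne p$. Keeping the coordinates in $e$ fixed shows that $I_\phi(q,\mu)\le I_\psi(q',\mu)$. Thus
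$$0<D(q',p)\le g\,I_\psi(q',\mu),$$
contradicting $\gamma_\psi(p,\mu)>g$.

For large $l$ we also have $L(h_\phi(p^{(l)}))/L(\mu)<g$. Any instance with $p_1=p^{(l)}$ and $\mu_2=\mu$ therefore satisfies $\gamma^{(\mathrm{II})}>g>\gamma^{(\mathrm I)}$. ∎

## VI. Conclusion

For the product reward, an algorithm that takes the full benefit of multi-level feedback in expected regret has a heavier regret tail than reward-only KL-UCB on every instance. No other monotone Boolean reward has this property. A strict gain remains available without lowering the tail exponent, and a single failure counter attains the largest such gain. These results concern exponents and leading constants; the horizon at which the difference becomes visible in a deployed system remains to be studied.
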